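# A Short Proof of the Quantile Optimality Theorem for MDPs with Ordinal Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a discounted Markov decision process (MDP) with ordinal rewards, a policy can be valued by a quantile of the rewards it collects. Weng [8] showed that, from a given initial state, some stationary deterministic policy is optimal for this criterion, even when the quantile is an arbitrary monotone aggregate of the lower and upper quantiles. We give a short, self-contained proof of the full theorem. One inequality, supplied by a standard MDP whose cost takes at most three values, controls both quantiles at once. The proof also shows that a quantile-optimal policy can be obtained from a reference point supported on at most two rewards.

## 1 INTRODUCTION

When the rewards of an MDP can be ranked but not added, quantiles are a natural substitute for expectations. On a discrete scale, the lower and upper quantiles at a level τ may differ. Weng [8] lets the decision-maker merge them through a monotone function φ, and proves that a stationary deterministic policy maximizes the result.

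The proof outlined in [8] has three stages. Arbitrary policies are first replaced by stationary randomized ones. These are then represented by points of a polytope whose vertices correspond to deterministic policies. Finally, a case analysis on the relative positions of two quantile intervals shows that a mixture is never better than both of its components.

A shorter route is known when only the lower or only the upper quantile matters: minimize the frequency of rewards below a threshold, which is a standard MDP problem. Threshold objectives already appear in the solving methods of [8]. They are used by Gilbert and Weng [3] for end states, by Gilbert, Weng and Xu [4] for values of histories, and by Xia and Pan [9] for steady-state rewards. Quantile criteria in MDPs go back at least to Filar [2] (see the discussion in [4]). The results of [3, 4, 9] treat one quantile at a time, and [3, 4] explicitly set the aggregated criterion aside. Li and Sun [5] use several threshold rewards in lexicographic order to optimize lower quantiles at several levels, at a finite horizon.

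We borrow the threshold costs from these works. As in [4, Proposition 3], we match each policy with one from a finite set. We also use the classical device of breaking ties by a small perturbation [1]. The step that is new, to our knowledge, is that a single perturbed threshold cost preserves both quantiles simultaneously. This handles every φ and replaces all three stages of the original proof.

Section 2 proves the one textbook fact that we need about standard MDPs. Section 3 introduces ordinal rewards. Section 4 proves the theorem and relates it to reference points.

## 2 BACKGROUND

Let $S$ and $A$ be finite nonempty sets of states and actions, $T(s,a,s')$ the transition probabilities, and $\beta\in[0,1[$ the discount factor. An initial state $s_0$ is fixed throughout.

A *policy* π may be randomized and may depend on the whole past. It generates a random history $(s_0,a_0,s_1,a_1,\dots)$, and $\mathbb E^\pi$ denotes the corresponding expectation. The *stationary deterministic* policies are the maps $\delta:S\to A$. They form a finite set Δ.

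For a cost function $c:S\times A\to\mathbb R$, let

$$J_c^\pi=(1-\beta)\,\mathbb E^\pi\sum_{t\ge0}\beta^t c(s_t,a_t).$$

The following fact is classical [6, Chapter 6]. We include its standard proof.

**Lemma 1.** *For every cost function $c$, there is $\delta\in\Delta$ such that $J_c^\delta\le J_c^\pi$ for all policies π.*

*Proof.* The equation

$$v(s)=\min_a\Big\{c(s,a)+\beta\sum_{s'}T(s,a,s')v(s')\Big\}\qquad(s\in S)$$

has a solution $v$, because its right-hand side is a β-contraction for the maximum norm. Hence

$$g(s,a)=c(s,a)+\beta\sum_{s'}T(s,a,s')v(s')-v(s)$$

is nonnegative and, in each state $s$, vanishes at some action $\delta(s)$. For any π,

$$\mathbb E^\pi g(s_t,a_t)=\mathbb E^\pi\big[c(s_t,a_t)+\beta v(s_{t+1})-v(s_t)\big].$$

Multiply by $(1-\beta)\beta^t$ and sum over $t$. The terms in $v$ telescope, giving $J_g^\pi=J_c^\pi-(1-\beta)v(s_0)$. The left-hand side is nonnegative for every π and zero for $\pi=\delta$. □

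## 3 MDP WITH ORDINAL REWARDS

In an *MDP with ordinal rewards* (ORMDP), the reward function $r:S\times A\to E$ takes its values in an ordered scale $E=\{r^1<\dots<r^n\}$. Write χ for an indicator. As in [8], a policy is valued by the vector $\hat v^\pi(s_0)$ of expected discounted reward counts:

$$\hat v_i^\pi(s_0)=\mathbb E^\pi\sum_{t\ge0}\beta^t\chi_{r(s_t,a_t)=r^i}.$$

These counts add up to $1/(1-\beta)$, so the distribution they define on $E$ is $f_i^\pi=(1-\beta)\hat v_i^\pi(s_0)$. For $x\in E$, let

$$L^\pi(x)=\sum_{i\,:\,r^i<x}f_i^\pi$$

be the frequency of rewards strictly below $x$. The function $L^\pi$ is nondecreasing, and

$$L^\pi(x)=J_c^\pi\quad\text{for the threshold cost } c(s,a)=\chi_{r(s,a)<x}.\tag{1}$$

## 4 ORDINAL DECISION MODELS

### 4.1 Quantile Optimization

Fix $\tau\in[0,1]$. The *lower* and *upper* quantiles of a policy are

$$Q_-^\tau(\pi)=\min\Big\{r^i:\sum_{j\le i}f_j^\pi\ge\tau\Big\}\qquad(\tau>0),$$

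$$Q_+^\tau(\pi)=\max\Big\{r^i:\sum_{j\ge i}f_j^\pi\ge1-\tau\Big\}\qquad(\tau<1).$$

Equivalently, for every $x\in E$,

$$Q_-^\tau(\pi)\ge x\iff L^\pi(x)<\tau,\qquad\quad Q_+^\tau(\pi)\ge x\iff L^\pi(x)\le\tau.\tag{2}$$

In particular, $Q_-^\tau(\pi)\le Q_+^\tau(\pi)$ when both are defined.

The *τ-quantile* $Q^\tau(\pi)$, written $Q^\tau(\hat v^\pi(s_0))$ in [8], is given by $Q^0=Q_+^0$, $Q^1=Q_-^1$ and

$$Q^\tau(\pi)=\phi\big(Q_+^\tau(\pi),Q_-^\tau(\pi)\big)\qquad(0<\tau<1).$$

Here $\phi:\{(y,x)\in E^2:y\ge x\}\to E$ is any function such that $\phi(y',x')\ge\phi(y,x)$ whenever $y'\ge y$ and $x'\ge x$. This is the "if" part of condition P2 in [8]. We need none of the other conditions imposed on φ there.

**Theorem 1** (Weng [8, Theorem 1]). *For every ORMDP, initial state $s_0$, level $\tau\in[0,1]$ and function φ as above, some $\delta\in\Delta$ satisfies*

$$Q^\tau(\delta)=\max_\pi Q^\tau(\pi).$$

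*Proof.* As Δ is finite, it suffices to find, for each policy π, some $\delta\in\Delta$ with $Q^\tau(\delta)\ge Q^\tau(\pi)$.

Let $0<\tau<1$, and put $x=Q_-^\tau(\pi)$ and $y=Q_+^\tau(\pi)$, so that $x\le y$. Choose $\varepsilon>0$ so small that none of the finitely many numbers $L^\delta(y)$, $\delta\in\Delta$, lies strictly between τ and $(1+\varepsilon)\tau$. Apply Lemma 1 to the cost $\chi_{r(s,a)<y}+\varepsilon\chi_{r(s,a)<x}$. By (1) and (2), the resulting δ satisfies

$$L^\delta(y)+\varepsilon L^\delta(x)\;\le\;L^\pi(y)+\varepsilon L^\pi(x)\;<\;(1+\varepsilon)\tau.\tag{3}$$

We bound the left-hand side from below in two ways.

- It is at least $(1+\varepsilon)L^\delta(x)$, since $x\le y$. Hence $L^\delta(x)<\tau$.
- It is at least $L^\delta(y)$. Hence $L^\delta(y)\le\tau$, by the choice of ε.

By (2), $Q_-^\tau(\delta)\ge x$ and $Q_+^\tau(\delta)\ge y$. Therefore $Q^\tau(\delta)\ge\phi(y,x)=Q^\tau(\pi)$.

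If $\tau\in\{0,1\}$, put $x=Q^\tau(\pi)$. Lemma 1 and (1) give $\delta\in\Delta$ with $L^\delta(x)\le L^\pi(x)$, and then $Q^\tau(\delta)\ge x$ by (2). □

The second threshold is needed in this argument. In the next example, the optimal policy maximizes neither the lower nor the upper quantile, and every single-threshold cost has a minimizer that is not quantile-optimal.

**Example 1.** *Let $\beta=\tau=1/2$ and $n=5$. Set $\phi(y,x)=r^1$ if $x=r^1$, and $\phi(y,x)=y$ otherwise. There are three actions. In $s_0$, each yields a first reward and leads to a state where a second reward is received forever. The two rewards have frequency $1/2$ each, and they are the lower and upper quantiles.*

| Action | Rewards | $L(r^1)$ | $L(r^2)$ | $L(r^3)$ | $L(r^4)$ | $L(r^5)$ | $Q^\tau$ |
|---|---|---|---|---|---|---|---|
| 1 | $r^1,r^5$ | 0 | 1/2 | 1/2 | 1/2 | 1/2 | $r^1$ |
| 2 | $r^2,r^4$ | 0 | 0 | 1/2 | 1/2 | 1 | $r^4$ |
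| 3 | $r^3,r^3$ | 0 | 0 | 0 | 1 | 1 | $r^3$ |

*Action 2 is the only optimal action, yet each $L(r^i)$ is minimized by action 1 or action 3. In contrast, action 2 is the only minimizer of $L(r^4)+\varepsilon L(r^2)$.*

### 4.2 Reference Point-Based Preferences

The other decision model studied in [8], introduced for ORMDPs in [7], fixes a distribution $\tilde f$ on $E$, called the *reference point*. It values π by the probability that a draw from $f^\pi$ is at least as good as an independent draw from $\tilde f$. This probability equals

$$1-\sum_{j=1}^n\tilde f_j\,L^\pi(r^j).\tag{4}$$

The cost used in our proof corresponds to such a reference point.

**Corollary 1.** *In the setting of Theorem 1, there is a reference point supported on at most two rewards such that every $\delta\in\Delta$ maximizing (4) is quantile-optimal from $s_0$.*

*Proof.* Follow the proof of Theorem 1 with π quantile-optimal. For $0<\tau<1$, put mass $1/(1+\varepsilon)$ on $y$ and mass $\varepsilon/(1+\varepsilon)$ on $x$, adding them if $x=y$. For $\tau\in\{0,1\}$, put all the mass on $x$. Maximizing (4) then amounts to minimizing the cost used in that proof. The argument applies to every minimizer $\delta\in\Delta$ and gives $Q^\tau(\delta)\ge Q^\tau(\pi)$. □

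This is an existence statement: the reference point depends on the ORMDP, $s_0$, τ and φ.

## 5 CONCLUSION

The quantile optimality theorem of [8] follows from the optimality of stationary deterministic policies in standard MDPs and from inequality (3). The proof covers every level τ, every monotone φ and all history-dependent randomized policies. It uses neither the polytope of state-action frequencies nor any analysis of quantiles of mixtures.
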